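# Imprecise Mixed-Observable MDPs: Two Hidden States Can Be Solved, Three Cannot

Claude

*Autonomous unpublished manuscript*

## Abstract

Mixed-Observable MDPs (MOMDPs) confine the agent's uncertainty about the state to a small hidden component. Imprecise MOMDPs also allow transition and observation probabilities to be known only up to a set. Without discounting, no algorithm can approximate the value of a general partially observable process. In this paper, we determine the number of hidden states at which this impossibility begins. With two hidden states, the worst-case infinite-horizon value of every imprecise MOMDP can be computed to any precision, with no assumption on the dynamics. With three, no algorithm can distinguish value $1$ from value at most $\varepsilon$, even when only observation probabilities are imprecise. For precise probabilities the same impossibility holds with four hidden states, so one hidden bit can be handled and two cannot. For precise models with one hidden bit, we finally show that the usual grid bounds converge along suitable resolutions, that the long-run average value is approximable, and that value $1$ is decidable in polynomial time.

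## 1 INTRODUCTION

Partially Observable Markov Decision Processes (POMDPs) describe an agent that acts on a system whose state it cannot see. In many applications most of the state is in fact visible, and Mixed-Observable MDPs [1] keep a belief over the hidden part only. The number $h$ of hidden states is then the natural measure of how far the problem is from an ordinary MDP.

Consider the mission studied by Drougard, Farges, Teichteil-Königsbuch and Dubois [2]. A robot knows its position but not which of two targets is the right one. Its camera is poorly calibrated, and no horizon is given. Their answer is a qualitative possibilistic MOMDP, which they solve without discounting, over a belief space of polynomial size for each fixed $h$. They name POMDPs with sets of probabilities [3, 4] as the quantitative alternative, point out how hard these are in practice, and leave the comparison open. This raises a basic question: does a small hidden component also make the quantitative, undiscounted problem solvable?

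When $h$ is unrestricted, the undiscounted value cannot be approximated [5, 6], and it is undecidable whether it equals $1$ [7]. Imprecise models inherit these obstacles [8]. The known positive results restrict the dynamics. The hidden state must be static [9, 10], or determined by the previous state, the action and the observation [11], or revealed from time to time [12, 13], or subject to a Doeblin condition [14]. A single hidden bit may violate all these conditions. To our knowledge, approximability was open for $h=2$ even with precise probabilities.

Our first contribution is an algorithm that approximates the worst-case value of every imprecise MOMDP with $h=2$ (Theorem 1). It computes upper bounds by interpolation on a grid of beliefs, as in [15, 16]. Such bounds have no general convergence guarantee without discounting, and we show that they can stay wrong however fine the grid is. They do converge if the grids eventually contain every algebraic belief.

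Our second contribution concerns precise models with $h=2$. Uniform grids of resolution $k!$ then suffice (Theorem 2), and they also yield the long-run average value (Theorem 3). Value $1$ is decidable in polynomial time (Theorem 4), which extends the reachability result of [9] from a static bit to an arbitrary one.

Finally, we prove that two hidden states is the exact limit: approximation is impossible for imprecise models with $h=3$. It is also impossible for precise models with $h=4$ (Theorem 5). Thus, from three hidden states on, the qualitative model of [2] remains polynomial while its imprecise counterpart admits no approximation algorithm at all.

## 2 BACKGROUND

### 2.1 Imprecise MOMDPs

The state space is a finite product $V\times H$ of visible and hidden states, with $h=\#H$. The last observation is stored in the visible state, which does not change $h$. Each $v\in V$ has a finite nonempty set $A(v)$ of actions. For each state $(v,i)$ and each $a\in A(v)$, the model gives a nonempty polytope $K(v,i,a)$, with rational vertices, of distributions over the next state. This covers probability intervals, as well as the sets of probabilities dominated by a numerical possibility measure [17]. The model is *precise* if every polytope is a single point.

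At each stage the agent either stops and receives a rational preference $\mu(v,i)\in[0,1]$, or chooses an action $a$. Stopping plays the role of the "stay" action of [2], and never stopping yields $0$. The agent sees the visible states and may toss coins. After each action, *nature*, which sees the whole past, chooses a distribution in $K(v,i,a)$. This is the worst-case semantics of robust POMDPs [18, 8], with a fully informed nature.

A *belief state* is a pair $x=(v,b)$, where the row vector $b$ is a distribution over $H$. Its *value* $W(x)$ is the supremum, over policies, of the expected preference guaranteed against nature. Reaching a target is the special case where the target is a visible absorbing state of preference $1$ and all other preferences are $0$.

### 2.2 Dynamic programming

Choosing one distribution in each $K(v,i,a)$, $i\in H$, gives a family $P=(P_w)_{w\in V}$ of matrices, where $P_w(i,j)$ is the probability of moving from $(v,i)$ to $(w,j)$. Such a family is called *admissible* for $(v,a)$.

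Let $|\cdot|$ denote the sum of the coordinates. The *successors* of $x=(v,b)$ under $P$ are the belief states $(w,bP_w/|bP_w|)$ with $bP_w\neq0$, and they have probabilities $|bP_w|$. We write $Pf(x)$ for the expectation of a continuous function $f$ over these successors. With $\mu(v,b)=\sum_i b_i\mu(v,i)$, we set

$$Q_af(x)=\min_{P\text{ admissible}}Pf(x),\qquad Q_{\rm stop}f=\mu,\qquad Tf(x)=\max_{a\in A(v)\cup\{\rm stop\}}Q_af(x).$$

These operators are monotone and nonexpansive in the supremum norm.

Suppose that $f(w,b)=\max_{\alpha\in\Lambda_w}b\cdot\alpha$ for nonempty compact convex sets $\Lambda_w\subset\mathbb R^H$. The minimax theorem gives

$$Q_af(v,b)=\max_{(\alpha_w)\in\prod_w\Lambda_w}\ \sum_i b_i\min_{p\in K(v,i,a)}\sum_{w,j}p(w,j)\,\alpha_w(j).\tag{1}$$

In particular $Tf$ is convex in $b$. Let $\mathcal C$ be the class of such functions $f$ with all $\Lambda_w\subset[0,1]^H$. Its members are Lipschitz with a common constant, it is closed under uniform limits, and $T$ preserves it by (1). The next lemma is standard.

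**Lemma 1.** *The functions $W_k=T^k\mu$ increase uniformly to $W$, and $W=TW$.*

*Proof.* The sequence is nondecreasing and lies in $\mathcal C$, so it converges uniformly to some $W_\infty=TW_\infty$. By (1) and induction, each vector $\alpha$ representing $W_k$ is guaranteed, coordinate by coordinate, by a policy that stops within $k$ steps. Convex combinations are realized by tossing a coin. Hence $W\ge W_\infty$.

Conversely, let nature choose at each stage a family $P$ attaining $Q_aW_\infty(x_t)$, and let $x_{t+1}$ be the successor corresponding to the next visible state. This choice depends only on visible states and actions, so $x_t$ is the true posterior. Then $W_\infty(x_t)$ is a nonnegative supermartingale that dominates $\mu(x_t)$, which gives $W\le W_\infty$. □

We also use Tarski's theorem [19]. The first-order theory of the real field is decidable, and the points with algebraic coordinates are dense in every set defined in this theory with rational coefficients.

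## 3 Solving imprecise MOMDPs with two hidden states

Lemma 1 provides lower bounds, but does not say when they are close to $W$. The goal of this section is to construct matching upper bounds. We take $H=\{1,2\}$ and identify $b$ with $p=b_1\in[0,1]$. Functions of $\mathcal C$ are then $1$-Lipschitz in $p$.

### 3.1 Grid bounds

A *grid* is a finite set $G\subset[0,1]$ containing $0$ and $1$. Let $I_Gf$ be the function that equals $f$ on $V\times G$ and is affine between consecutive grid points. If $f$ is convex, then $I_Gf\ge f$.

Interpolation preserves $\mathcal C$. Indeed, consider the chord of $f\in\mathcal C$ through $p_1<p_2$. Its value at $1$ is at most $f(v,1)\le1$. It is also at least the value at $1$ of a representing line that touches $f$ at $p_1$, and so it is nonnegative. The value at $0$ is treated symmetrically.

Let $U_G\in\mathcal C$ be the limit of the nondecreasing sequence $(I_GT)^n0$. It satisfies $U_G=I_GTU_G$. Convexity and monotonicity give the following properties.

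- **(G1)** $U_G\ge TU_G$, with equality on $V\times G$. In particular $U_G\ge W$.
- **(G2)** If $f=I_Gf\ge0$ and $Tf\le f$ on $V\times G$, then $U_G\le f$.
- **(G3)** If $G\subset G'$, then $U_{G'}\le U_G$.

The equation $f=Tf$ may have many solutions above $W$, because an overestimate can sustain itself along cycles. The next lemma limits such overestimates. It adapts the deflation of end components in finite games [20]. The difference is that successors need only stay in a *convex hull*.

For a finite nonempty set $F$ of belief states, let $\operatorname{conv}F$ be obtained by taking the convex hull separately for each visible state. Let $x=(v,p)\in F$ and $a\in A(v)$. The pair $(x,a)$ is *internal* if, for some admissible $P$, all successors of $x$ lie in $\operatorname{conv}F$. All other pairs, including $(x,\text{stop})$, are *exits* of $F$.

**Lemma 2.** *If $F\subset V\times G$, then*

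$$\max_{x\in F}U_G(x)\ \le\ \max_{(x,a)\text{ exit of }F}Q_aU_G(x).$$

*Proof.* Let $\lambda$ be the right-hand side. Let $f$ be the largest function, convex in $p$, such that

$$f\le U_G\ \text{ on }V\times G,\qquad f\le\lambda\ \text{ on }F.\tag{2}$$

It is a lower convex envelope of finitely many points located above grid points, so $f=I_Gf\ge0$. By convexity, $f\le U_G$ everywhere and $f\le\lambda$ on $\operatorname{conv}F$.

The function $Tf$ is convex by (1), and $Tf\le TU_G\le U_G$. Let $x\in F$. If $(x,a)$ is internal with witness $P$, then $Q_af(x)\le Pf(x)\le\lambda$. If it is an exit, then $Q_af(x)\le Q_aU_G(x)\le\lambda$.

Thus $Tf$ satisfies (2), and $Tf\le f$ by maximality. Property (G2) gives $U_G\le f$, hence $U_G\le\lambda$ on $F$. □

### 3.2 The algorithm

Let $G_k$ be the set of roots in $[0,1]$ of nonzero integer polynomials whose degree and coefficients are at most $k$ in absolute value. These grids increase, and their union consists of all algebraic numbers in $[0,1]$.

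---

**Algorithm 1:** Approximation with two hidden states, for rational $\varepsilon>0$

$k\leftarrow1$;

**while** $U_{G_k}(x)-W_k(x)>\varepsilon$ for some $x$ **do** $k\leftarrow k+1$;

**return** $W_k$;

---

By (G1) and (G2), the grid values of $U_{G_k}$ form the least nonnegative solution of a finite system of first-order conditions. The function $W_k$ is first-order definable as well. The test of the loop is therefore decidable.

**Theorem 1.** *For every imprecise MOMDP with two hidden states, $U_{G_k}$ decreases uniformly to $W$. Hence Algorithm 1 terminates, and its output satisfies $W-\varepsilon\le W_k\le W$.*

*Proof.* By (G3) and the common Lipschitz constant, $U_{G_k}$ decreases uniformly to some $U\ge W$. By (G1), $U=TU$ on a dense set, hence everywhere.

Suppose that $\delta=\max(U-W)>0$. Let $Z_0$ be the set where this maximum is attained, let $c=\max_{Z_0}U$, and let

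$$Z=\{x\in Z_0 : U(x)=c\}.$$

This set is compact and nonempty, and $\mu\le W=c-\delta$ on it.

*Optimal actions can be kept in $Z$.* Let $x\in Z$, and let $a$ satisfy $Q_aU(x)=c$. Then $a\neq\text{stop}$. Choose an admissible $P$ that attains $Q_aW(x)$. We have

$$PW(x)\le W(x)=c-\delta,\qquad PU(x)\ge Q_aU(x)=c.$$

So $P(U-W)(x)\ge\delta$, and all successors of $x$ lie in $Z_0$. On this set $U\le c$. Since $PU(x)\ge c$, all successors lie in $Z$.

*Reduction to a finite set.* Let $V_0$ be the set of visible states occurring in $Z$. For $v\in V_0$, let $\ell_v$ and $r_v$ be the least and greatest $p$ with $(v,p)\in Z$. Let $F$ consist of the points $(v,\ell_v)$ and $(v,r_v)$. Then $F\subset Z\subset\operatorname{conv}F$. By the previous step, a pair $(x,a)$ with $x\in F$ and $Q_aU(x)=c$ is internal. There are finitely many exits, so for some $\gamma>0$,

$$Q_aU(x)\le c-3\gamma\quad\text{for every exit }(x,a)\text{ of }F.\tag{3}$$

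*Moving $F$ onto a grid.* Consider the tuples $(\ell'_v,r'_v)_{v\in V_0}$, with $0\le\ell'_v\le r'_v\le1$, for which every internal pair of $F$ remains internal when each endpoint is replaced by its primed version. For a primed endpoint with belief $b$ and a given action, this asks for an admissible $P$ such that

$$bP_w=0\quad(w\notin V_0),\qquad \ell'_w|bP_w|\le(bP_w)_1\le r'_w|bP_w|\quad(w\in V_0).$$

These tuples form a first-order definable set with rational coefficients, and this set contains $(\ell_v,r_v)_v$. It therefore contains algebraic tuples arbitrarily close to $(\ell_v,r_v)_v$.

Let $F'$ be the set of endpoints of such a tuple. Every exit of $F'$ corresponds to an exit of $F$. If the tuple is close enough, continuity and (3) give $U\ge c-\gamma$ on $F'$, and $Q_aU(x')\le c-2\gamma$ for every exit $(x',a)$ of $F'$.

For large $k$ we have $F'\subset V\times G_k$. Applying Lemma 2 to $F'$ and letting $k\to\infty$ yields $c-\gamma\le c-2\gamma$, a contradiction. So $U=W$, and termination follows from Lemma 1. □

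The final value of $k$ is a horizon within which an $\varepsilon$-optimal policy exists from every belief state. Total ignorance of the initial hidden state is also covered: by the minimax theorem and the proof of Lemma 1, the best guarantee valid for both hidden states is $\min_pW(v,p)$.

Note that the convergence proof uses only $\mu\in\mathcal C$. It thus applies to any terminal function $\mu\in\mathcal C$, with $W$ defined as $\lim_kT^k\mu$. This is used in Section 4.2.

## 4 The precise case

In this section the model is precise and $h=2$. The bound $U_G$ is then the value of a finite *grid MDP* over $V\times G$. In this MDP, each successor belief is rounded at random to a neighbouring grid point so as to preserve its mean. The value is obtained by linear programming.

### 4.1 Uniform grids

The following example shows that a small mesh is not enough. There are three visible states $v_0,v_1,v_2$ and one action. In hidden state $i$, the system moves from $v_0$ or $v_1$ to $v_2$ with probability $p_i$, and from $v_2$ to $v_1$ with probability $q_i$, keeping its hidden state. Otherwise it moves to $v_0$ and the hidden state is redrawn uniformly. The preference is $1$ at $(v_0,1)$ and $(v_1,1)$, and $0$ elsewhere.

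Each completed loop multiplies the odds of hidden state $1$ by $p_1q_1/(p_2q_2)$. So $W(v_0,\frac12)$ equals $1$ if this ratio exceeds $1$, and $\frac12$ otherwise.

Take $p_1=q_2=\frac12$ and $p_2=q_1=\frac14$, for which the value is $\frac12$. Consider the grid $\{j/N\}$, where $N\ge2$ is a power of two. The first move sends $j/N$ to $2j/(N+j)$. For $0<j<N$ this is not a grid point, since $N+j$ does not divide $2N^2$. With positive probability it is rounded up, and the loop ends strictly above $j/N$. The grid MDP thus reaches $(v_1,1)$ almost surely, and $U_G(v_0,\frac12)=1$ for *every* dyadic resolution.

**Theorem 2.** *For precise models with two hidden states, the convergence in Theorem 1 also holds for the uniform grids $\{j/k!:0\le j\le k!\}$, with any terminal function $\mu\in\mathcal C$.*

*Proof.* These grids increase to $\mathbb Q\cap[0,1]$. It suffices to show that the tuple $(\ell'_v,r'_v)_v$ in the proof of Theorem 1 can be chosen rational.

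Keep the endpoints equal to $0$ or $1$ fixed. Describe every other endpoint by its outward odds $\omega$, namely $r_v/(1-r_v)$ for a right endpoint and $(1-\ell_v)/\ell_v$ for a left one. Moving such an endpoint inside $(0,1)$ does not change the supports of its successors.

A nonnegative matrix $M$ with two nonzero columns acts on the log-odds $\theta$ by

$$\varphi(\theta)=\log(M_{11}e^\theta+M_{21})-\log(M_{12}e^\theta+M_{22}).$$

The derivative is a difference of two numbers in $[0,1]$. We have $|\varphi'|<1$ everywhere, unless $M$ is diagonal or antidiagonal. In that case $\varphi(\theta)=\pm\theta+\log\rho$ with $\rho$ rational. This is the classical nonexpansion of Hilbert's projective metric.

Now multiply all outward odds by the same factor, slightly larger than $1$. In log-odds, no successor moves further than the interior endpoints do, so all internal pairs remain internal. Moreover, all constraints involving a moved endpoint as a bound become strict, except possibly some equalities $\omega'=\rho\,\omega$ with $\rho$ rational.

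These equalities form a homogeneous rational linear system, whose rational solutions are dense in its real solutions. A close enough rational solution also satisfies the strict constraints. □

### 4.2 Long-run average reward

Suppose now that the agent never stops and earns rational rewards $R(v,i,a)\in[0,1]$. Let $L(x)$ be the supremum, over policies, of the lower limit of the expected average reward. Let $D_\lambda$ be the value for the discount weights $\lambda(1-\lambda)^t$.

We use two results on finite POMDPs. First, $D_\lambda\to L$ as $\lambda\to0$ [21]. Second, deterministic finite-memory policies approach $L$ [22]. Enumerating them gives computable lower bounds converging to $L$, so only upper bounds are missing.

**Theorem 3.** *For precise models with two hidden states, the long-run average value at a rational belief state can be computed to any precision.*

*Proof.* Let $g_N$ be the optimal average reward of the grid MDP for $G=\{j/N\}$. We show that $g_N\ge L$ on the grid, and that $g_N-L\to0$ uniformly along $N=k!$.

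Since $D_\lambda\in\mathcal C$, the convergence to $L$ is uniform and $L\in\mathcal C$. Letting $\lambda\to0$ in the discounted Bellman equation gives $Q_aL\le L$ for every action. So if we take $\mu=L$ as terminal function, then $W=L$. By Theorem 2, the corresponding bounds $U_G$ converge to $L$.

Let $d_\lambda$ be the discounted value of the grid MDP. From $D_\lambda\le I_GD_\lambda\le D_\lambda+1/N$ and the Bellman equations, we get on the grid

$$D_\lambda\le d_\lambda\le D_\lambda+\frac1{N\lambda}.$$

Letting $\lambda\to0$ in the first inequality gives $g_N\ge L$.

Take a stationary policy attaining $g_N$, and let $\Pi$ be the Cesàro limit of the powers of its transition matrix. Applying $\Pi$ to the discounted value of this policy gives $g_N$, so $g_N\le\Pi d_\lambda$. Also $\Pi L\le\Pi U_G\le U_G$ by (G1). Hence

$$g_N\le U_G+\|D_\lambda-L\|_\infty+\frac1{N\lambda}.$$

We conclude by letting $k\to\infty$ and then $\lambda\to0$. □

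### 4.3 Value one

We return to terminal preferences, and ask whether the mission can succeed with probability arbitrarily close to $1$.

**Theorem 4.** *For precise models with two hidden states, it is decidable in polynomial time whether $W(x)=1$.*

*Proof.* See Appendix A. □

The algorithm compares products of likelihood ratios along short cycles. This numerical information is needed. In the example of Section 4.1, the choices $(p_1,p_2,q_2,q_1)=(0.09,0.05,0.04,0.03)$ and $(0.06,0.05,0.04,0.03)$ order all transition probabilities in the same way, yet they have values $1$ and $\frac12$.

## 5 Three and four hidden states

The proof of Theorem 1 relies on the fact that a convex set of beliefs has at most two extreme points. With more hidden states it can have infinitely many, and these can store the configuration of a machine.

**Theorem 5.** *Fix a rational $\varepsilon\in(0,1)$. No algorithm distinguishes $W(x)=1$ from $W(x)\le\varepsilon$ in either of the following classes:*

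*(a) imprecise MOMDPs with three hidden states, in which the only imprecision consists of intervals for observation probabilities;*

*(b) precise MOMDPs with four hidden states.*

*In particular, in these classes the value cannot be approximated within any fixed error smaller than $\frac12$.*

Testing an equality through the inequality of means, and repeating a simulation to amplify a small bias, go back to [23, 5]. Automata with restarts appear in [24]. The new point is to fit the whole simulation into three or four hidden states.

### 5.1 Instructions and rounds

Hidden states are now numbered from $0$. The belief $b^0$ gives mass $\varepsilon$ to state $0$ and spreads the rest uniformly. There are two special visible states $v_0$ and $v_1$, and the initial belief state is $(v_0,b^0)$. The preference is $1$ in the state with visible component $v_1$ and hidden component $0$, and is $0$ elsewhere.

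An *instruction* is an action given by a nonnegative matrix $M$ and a target $w\ne v_0$. Its transition matrix to $w$ is $\kappa M$, with $\kappa=\frac15$. The remaining mass of each row causes a *restart*: the system moves to $v_0$ and the hidden state is redrawn from $b^0$. Up to normalization, the belief is the vector $y$ obtained by multiplying $b^0$ by the matrices used since the last restart.

The only instruction at $v_0$ is the identity, with target $v_1$. A *round* is a passage from $v_1$ back to $v_1$ without restart.

We use the following observation twice. Suppose that the agent can play rounds of a fixed length with this property, for some $\gamma<1$ and whatever nature does. After a restart, $k$ consecutive rounds are completed in hidden state $0$ with probability $\varepsilon c_k>0$, and in another hidden state with probability $(1-\varepsilon)c_k\gamma^k$. Stopping the first time that $k$ consecutive rounds are completed then yields

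$$\frac{\varepsilon}{\varepsilon+(1-\varepsilon)\gamma^k}\ \longrightarrow\ 1\qquad(k\to\infty).\tag{4}$$

### 5.2 Proof of Theorem 5(a)

Take a deterministic two-counter machine started with empty counters. Each non-halting label either increments a counter, or branches on whether a counter is zero and decrements it if it is not. We may assume that the machine halts only with empty counters. Halting is undecidable [25].

The counters will be stored in the ratio $y_1/y_2$. Hidden state $0$ is an impostor, whose observations nature tunes so as to imitate the other two states.

**The model.** Let $H=\{0,1,2\}$ and $\delta=\frac1{200}$. The labels of the machine are visible states, and $v_1$ leads to the initial label by an identity instruction.

At a branching label, the agent's action is a *claim*: either that the tested counter is zero, or that it is positive. At an increment, the claim is trivially true. The label and the claim determine the next label and a factor $\rho$. This factor is $2^{\pm1}$ if the first counter changes by $\pm1$, is $3^{\pm1}$ if the second does, and is $1$ otherwise.

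A claim acts like an instruction with two visible outcomes:

$$\text{check: }\operatorname{diag}(u,\,1-\delta,\,1-\delta),\qquad\text{next label: }\operatorname{diag}(1-u,\,\delta\rho,\,\delta/\rho).$$

Nature chooses $u\in[0,1]$. So in hidden state $0$ the two outcomes have probabilities in $[0,\kappa]$, with sum $\kappa$. This is the only imprecision in the model.

In a check, the agent chooses an integer $D=2^{d_1}3^{d_2}$ such that the counter values $(d_1,d_2)$ satisfy the claim. It applies $\operatorname{diag}(1,1/D,D)$, one prime factor at a time. Finitely many visible states suffice to enforce the constraint on $D$.

A round is ended by a *closing* instruction with target $v_1$:

$$\text{after a check: } y\mapsto\Big(y_0,\frac{y_1+y_2}2,\frac{y_1+y_2}2\Big),\qquad\text{at the halting label: } y\mapsto\Big(y_0,\frac{y_1}2,\frac{y_1}2\Big).$$

Before closing, the agent may also wait, using an identity instruction.

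**Plans and their costs.** A *plan* from a visible state $w\neq v_0$ is a finite tree of actions that follows both outcomes of every claim, and in which each branch ends at its first closing instruction. Given $y_1,y_2>0$, its *cost* is the sum, over its branches, of the final value of $y_1$. The factors $\kappa$ are omitted, and the cost does not depend on nature. Let $g(w,y_1,y_2)$ be the infimum of the costs, or $+\infty$ if there is no plan. This function is positively homogeneous in $(y_1,y_2)$.

Consider a plan from $v_1$ with $y_1=y_2=1$. It makes $m$ claims, numbered from $0$, and reaches the halting label. Let $t_n$ be the product of the first $n$ factors $\rho$, and let $D_n$ be the integer chosen in the check of claim $n$. With $\psi(t)=(t+1/t)/2\ge1$, we have

$$\text{cost}-1=\sum_{n<m}(1-\delta)\delta^n\big(\psi(t_n/D_n)-1\big)+\delta^m\Big(\frac{t_m}2-1\Big).\tag{5}$$

**If the machine halts.** The plan that makes true claims and takes $D_n=t_n$ has $t_m=1$. Its cost is $\gamma=1-\delta^m/2<1$. By waiting, the agent gives all its branches the same length $d$.

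From hidden state $0$, the round is then completed with probability exactly $\kappa^d$, whatever nature does. From the uniform distribution on $\{1,2\}$, it is completed with probability $\kappa^d\gamma$, and the distribution is again uniform on $\{1,2\}$. By (4), the value is $1$.

**If the machine does not halt.** We first show that $g(v_1,1,1)\ge1$. Every plan makes a false claim. Let the first one have index $n<m$. Then $N=t_n$ is the integer $2^{c_1}3^{c_2}$ that encodes the true counters $(c_1,c_2)$, and $D_n\ne N$ by unique factorization. Therefore

$$\psi(N/D_n)-1=\frac{(N-D_n)^2}{2ND_n}\ge\frac1{4N^2}.$$

The inequality is clear if $D_n\le2N$, and otherwise the left-hand side exceeds $\psi(\frac12)-1=\frac14$.

If $t_m\ge2$, all terms of (5) are nonnegative. Otherwise $N\le3^{m-n}t_m<2\cdot3^{m-n}$, and the term of index $n$ is at least

$$\frac{(1-\delta)\,\delta^n}{16\cdot9^{m-n}}\ \ge\ \delta^m,$$

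because $(9\delta)^{m-n}\le9\delta\le(1-\delta)/16$. This outweighs the last term of (5), so the cost is at least $1$.

Set $C=2\varepsilon/(1-\varepsilon)$. We claim that nature can maintain

$$y_0\le C\,g(w,y_1,y_2)\tag{6}$$

at every visible state $w\ne v_0$, together with $y_1=y_2$ and $y_0\le Cy_1$ at $v_1$. The latter conditions imply (6) at $v_1$, since $g(v_1,1,1)\ge1$. They hold when $v_1$ is entered from $v_0$. There are three kinds of actions to consider.

- An instruction that does not close the round preserves $y_0$ and cannot decrease $g$.
- At a claim, $g$ is at most the sum of its values at the two outcomes. Nature can thus split $y_0$ into $uy_0$ and $(1-u)y_0$ so that (6) holds at both.
- A closing instruction is itself a plan, whose cost is the new value of $y_1$. So (6) gives $y_0\le Cy_1$ at $v_1$.

This strategy depends only on visible states and actions, so $y$ is proportional to the true posterior. At $v_1$, hidden state $0$ therefore always has probability at most $C/(C+2)=\varepsilon$. The value is at most $\varepsilon$. □

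### 5.3 Proof of Theorem 5(b)

We use Conway's theorem [26]. Given integers $p,n_0\ge1$ and $q_r,s_r\ge0$ for $0\le r<p$, it is undecidable whether the orbit of $n_0$ under the map $pk+r\mapsto q_rk+s_r$ contains $1$.

Let $H=\{0,1,2,3\}$, and define two counters by $c_j=\log_8(y_j/y_3)$ for $j=1,2$. The instructions are the following.

- $J_1=\operatorname{diag}(1,4,\frac12,\frac12)$ and $J_2=\operatorname{diag}(1,\frac12,4,\frac12)$ increment $c_1$ and $c_2$. Their inverses decrement them.
- The test $E_j$ replaces $y_j$ and $y_3$ by their mean. It is *honest* if $c_j=0$ when it is applied.
- The closing instruction $S$ replaces $y_1,y_2,y_3$ by their mean and multiplies $y_0$ by $\frac54$.

The visible states form a finite automaton that forces each round to be a word of

$$J_1^{n_0}\ \Big(\bigcup_{0\le r<p}\ (J_1^{-p}J_2^{q_r})^*\,J_1^{-r}J_2^{s_r}\,E_1\,(J_2^{-1}J_1)^*\,E_2\Big)^*\ J_1^{-1}E_1\,S.$$

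Each round starts with counters $(0,0)$. Starting from counters $(n,0)$, a pass through the large parenthesis has two honest tests exactly when it writes $n=pk+r$ and ends with counters $(q_rk+s_r,0)$. Hence a round with only honest tests exists if and only if the orbit contains $1$.

Such a round multiplies $y_0$ by $\frac54$ and restores $y_1,y_2,y_3$. If it exists, (4) applies with $\gamma=\frac45$, and the value is $1$.

Otherwise, consider the scale-invariant quantity $\Phi=y_1y_2y_3/y_0^3$. Increments and decrements preserve it, and taking means cannot decrease it. At the first dishonest test of a round, the tested counter is a nonzero integer. This test therefore multiplies $\Phi$ by at least $(1+8)^2/(4\cdot8)=81/32$. The instruction $S$ divides $\Phi$ by at most $(5/4)^3<81/32$.

Since every completed round contains a dishonest test, $\Phi$ never falls below its value at $b^0$. By the inequality of means,

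$$\frac{y_1+y_2+y_3}{y_0}\ge3\Phi^{1/3}\ge\frac{1-\varepsilon}\varepsilon.$$

Hidden state $0$ always has probability at most $\varepsilon$, so the value is at most $\varepsilon$. □

## 6 Conclusion and perspectives

We have shown that the undiscounted worst-case value of imprecise MOMDPs with $h$ hidden states is approximable if and only if $h\le2$. For precise models, it is approximable with one hidden bit and not with two. Mixed observability thus benefits the two kinds of models very differently. It makes the possibilistic model of [2] polynomial for every fixed $h$, whereas for sets of probabilities it guarantees an algorithm only up to $h=2$.

The proof of Theorem 1 uses compactness and gives no bound on the running time of Algorithm 1. Finding the complexity of this approximation problem is a natural next step.

We have also not settled precise models with $h=3$. An algorithm for them would decide whether positive rational $2\times2$ matrices $M_1,\dots,M_n$ have joint spectral radius at most $1$, a question that to our knowledge is open. To see this, use the instructions $\operatorname{diag}(1,M_j)$ as loops at $v_1$, with $\kappa$ small enough, and give preference $1$ to hidden states $1$ and $2$ only. Let their initial odds against state $0$ be $1/(2C)$, where $C$ is the largest ratio of two entries of the matrices. If the radius exceeds $1$, the products are unbounded and the value is $1$. Otherwise every product has diagonal entries at most $1$, hence all entries at most $C$, and the value is at most $\frac12$.

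## A Proof of Theorem 4

A *node* is a pair $(v,J)$ with $\emptyset\ne J\subset\{1,2\}$. It is *full* if $J=\{1,2\}$, and it is a *goal* if $\mu(v,i)=1$ for all $i\in J$. The node of a belief state $(v,b)$ is $(v,\operatorname{supp}b)$. We write $e_i$ for the belief concentrated on $i$, and $\bar\imath$ for the other hidden state.

A set of nodes is *hereditary* if it contains $(v,\{1\})$ and $(v,\{2\})$ whenever it contains $(v,\{1,2\})$. Since $W$ is convex and at most $1$, the equality $W(x)=1$ depends only on the node of $x$. The nodes where it holds form a hereditary set $X^*$, which we have to compute.

Let $X$ be hereditary. An action is *safe* at a node of $X$ if the nodes of all successors belong to $X$. An action that is safe at a full node is also safe at its two singleton nodes. The graph $\Gamma(X)$ has an *ordinary edge* from each node of $X$ to each successor node under a safe action.

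We also need edges that represent limits. Consider an ordinary edge between full nodes, from $v$ to $w$, with matrix $M$. Whenever $M(i,\bar\jmath)=0<M(i,j)$, we draw in an auxiliary graph an *arc* $(v,i)\to(w,j)$ labelled by the affine map

$$z\mapsto\frac{M(i,j)\,z+M(\bar\imath,j)}{M(\bar\imath,\bar\jmath)}.$$

The denominator is positive because the target node is full. This map sends the odds of $i$ to the posterior odds of $j$.

A closed walk of arcs is *pumping* if its composite map has slope greater than $1$, or has slope $1$ and a positive intercept. Let $N=2\#V$. If $(v,i)$ lies on a pumping closed walk of length at most $N$, we add to $\Gamma(X)$ a *limit edge* from $(v,\{1,2\})$ to $(v,\{i\})$.

Limit edges are found in polynomial time. Dynamic programming gives the largest slope of a walk with given endpoints and length, separately for walks with and without an arc of positive intercept.

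---

**Algorithm 2:** Nodes of value one

$X\leftarrow$ all nodes;

**repeat**

&emsp;$Y\leftarrow$ the nodes of $X$ from which a goal is reachable in $\Gamma(X)$;

&emsp;$X\leftarrow$ the largest hereditary subset of $Y$;

**until** $X$ is unchanged;

**return** $X$;

---

This algorithm runs in polynomial time. The next three lemmas show that it returns $X^*$.

**Lemma 3.** *The returned set $X$ is contained in $X^*$.*

*Proof.* Assume that $X$ is nonempty. The belief states whose node is in $X$ form a compact set. Let $\lambda$ be the minimum of $W$ on it.

If $x$ is a minimizer and $a$ is safe at its node, then $Q_aW(x)\le\lambda$, so all successors are minimizers. If a limit edge to $(v,\{i\})$ leaves the node of $x$, repeating the pumping walk gives minimizers that converge to $(v,e_i)$. This limit is a minimizer too.

Following a path of $\Gamma(X)$, we obtain a minimizer whose node is a goal. Hence $\lambda=1$. □

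Let $B$ be the set of nodes of $X^*$ from which no goal is reachable in $\Gamma(X^*)$. It is closed under ordinary and limit edges. Let $\mathcal R$ be the set of belief states reachable, by zero or more safe actions, from the uniform beliefs on the nodes of $B$. All of them have their node in $B$.

**Lemma 4.** *Every point of the closure $\overline{\mathcal R}$ has its node in $B$.*

*Proof.* Suppose that $(v,\{i\})\notin B$. It suffices to bound the odds of $i$ over the points of $\mathcal R$ with node $(v,\{1,2\})$. Let $C\ge1$ be the largest ratio of two positive transition probabilities.

Trace the history of such a point backwards, and consider a step that produces a full belief. The resulting odds of a state $j$ are at most $C$, unless the previous belief was full and the step carries an arc ending in $j$. So the odds to be bounded are the image of a number at most $C$ under a walk of arcs. This walk lies over nodes of $B$ and ends at $(v,i)$.

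No vertex $(w,j)$ of this walk lies on a pumping simple cycle. Otherwise a limit edge would put $(w,\{j\})$ in $B$. Each subsequent arc gives an ordinary edge between the corresponding singleton nodes, so $(v,\{i\})$ would be in $B$.

Hence every simple cycle meeting these walks has slope at most $1$. Those containing an arc of positive intercept have slope at most some fixed $\rho\in(0,1)$, since there are finitely many simple cycles.

A walk decomposes into simple cycles and a path of fewer than $N$ arcs. A subwalk with $k$ arcs of positive intercept therefore has slope at most $C^N\rho^{k/N-1}$. In the composite map, each intercept is at most $C$ and is multiplied by the slope of the rest of the walk. The odds are thus at most

$$C^{N+1}+C^{N+1}\sum_{k\ge0}\rho^{k/N-1}<\infty.\qquad\square$$

**Lemma 5.** *The set $B$ is empty.*

*Proof.* Suppose that it is not. Let $F$ consist of the least and greatest beliefs of $\overline{\mathcal R}$ at each visible state where this set is nonempty.

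The set $\overline{\mathcal R}$ is closed under safe actions. For its full beliefs this follows from continuity, and its other points belong to $\mathcal R$ by Lemma 4. So safe actions give internal pairs of $F$.

Every exit $(x,a)$ of $F$ therefore satisfies $Q_aW(x)<1$. Indeed, stopping yields less than $1$ because $B$ contains no goal, and an unsafe action has a successor whose node is outside $X^*$.

Apply Lemma 2 to the grids obtained by adding the beliefs of $F$ to $G_k$. By (G1), (G3) and Theorem 1, the corresponding bounds converge uniformly to $W$. In the limit we get $W<1$ on $F$. This is a contradiction, since the nodes of the points of $F$ lie in $B\subset X^*$. □

The graph $\Gamma(X)$ grows with $X$. By Lemma 5, Algorithm 2 therefore never removes a node of the hereditary set $X^*$. Together with Lemma 3, this proves Theorem 4. □
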